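# PATHFINDER Is Minimax Optimal: Finite-Sample Pseudoinverse Estimation in Every Fibre Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a stimulus that evokes a prescribed neural response requires inverting a many-to-one forward mapping from data. The PATHFINDER method of Goswami and Grover does this by fitting a regression function together with sample weights. Its guarantee is a limit statement for infinite, noiseless data, and it needs a unique largest domain on which the mapping is invertible. We prove finite-sample guarantees that allow tied domains, small response noise, inexact optimization, and fibres (sets of stimuli sharing a response) of any dimension $d$. With $N$ noiseless samples, a regression family of entropy $H\ge\log N$, and margin exponent $\gamma$, the squared error is of order $(H/N)^{2\gamma/((d+4)(\gamma+1))}$. For separated finite fibres without ties it improves to $(H/N)^{\gamma/(\gamma+2)}$. Both rates are minimax optimal. We also find the noise threshold: for a regularization weight $\beta\to0$, noise of size $o(\beta^{1/(d+2)})$ is harmless, while noise of that order can make the method select the wrong branch.

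## 1 Introduction

Neuromodulation treats neurological disorders by steering neural activity with external stimuli. The response to a stimulus is described by a forward mapping $g$, which is usually unknown, costly to sample, and many-to-one. Stimulus design therefore calls for a *pseudoinverse*, a map that returns one valid stimulus for each desired response.

Goswami and Grover (2022) introduced PATHFINDER for this task. Their Theorem 1 concerns the pseudoinverse $g^{-1}_{max}$ attached to the most probable domain on which $g$ is injective. It assumes that $g$ is Lipschitz, that the data are noiseless, and that $g^{-1}_{max}$ lies in the regression family. It states that the population solution has mean squared error at most $c_1\epsilon+c_2\sqrt\epsilon$ once $\beta$ is below an unspecified level $A_\epsilon$.

Three obstacles separate this theorem from the use of the method. First, it involves no sample size and gives no rate, so it cannot address data efficiency. Second, its target is often undefined. Several domains are equally probable in each of that paper's three toy mappings, and for a smooth full-rank mapping with more parameters than responses, every injective domain has probability zero. Third, measured responses are noisy, and the optimization is solved only approximately.

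In this work, we address all three. The main observation is that a PATHFINDER solution must compete with the true pseudoinverse in a kernel score. The bandwidth of that score is set by the data and has order $\beta^{1/(d+2)}$, although the method is never told $d$.

Sec. 4 explains this reduction. Sec. 5 states consistency (Theorem 1), rates (Theorem 2), matching lower bounds for all estimators (Theorem 3), and sharpness in $\beta$ and in the noise level (Theorem 4). Sec. 6 discusses consequences and limitations. Proofs are in the supplement.

## 2 Problem Statement and Notation

A *model* is a Borel map $g:\Theta\to\mathbb R^m$ together with a law $P$ on a Borel set $\Theta\subset\mathbb R^n$. Let $\theta\sim P$, and let $\nu$ be the law of $r=g(\theta)$. The conditional law $\mu_r$ of $\theta$ given $r$ lives on the fibre $\Sigma_r=g^{-1}(r)$. Statements about $r$ hold $\nu$-almost everywhere, balls $B(u,t)$ are open, and suprema over function families are assumed measurable.

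A model has **fibre dimension $0$** if each $\mu_r$ has at least one atom. We then put $q_r(x)=\mu_r(\{x\})$. No regularity of $g$ is required.

A model has **fibre dimension $d\ge1$** if the following hold.

- $\Sigma_r$ is a $d$-dimensional $C^1$ submanifold. On it, $\mu_r$ has a continuous, compactly supported surface density $q_r$, and $\mathbb E\max q_r<\infty$.
- There are $t_0>0$ and a function $\varepsilon(t)\to0$ (as $t\to0$), both independent of $r$, with this property. If $t\le t_0$ and $x\in\Sigma_r$ is within $2t$ of $\operatorname{supp}\mu_r$, then inside $B(x,2t)$ the fibre coincides with the graph of an $\varepsilon(t)$-Lipschitz map over its tangent space at $x$.

In both cases, write
$$\pi(r)=\max q_r,\qquad M(r)=\arg\max q_r,\qquad \alpha=\mathbb E\,\pi(r).$$
A *maximal pseudoinverse* is a Borel map $f_0:\mathbb R^m\to\mathbb R^n$ with $f_0(r)\in M(r)$. We fix one. The model is *tie-free* if $M(r)$ is a single point.

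This extends the definition of Goswami and Grover. If $d=0$ and $g$ is injective on a Borel set $A$, then $P(A)=\mathbb E\mu_r(A)\le\alpha$, with equality exactly when $A$ meets almost every fibre in $M(r)$. Their $g^{-1}_{max}$ is determined almost everywhere only in tie-free models with $d=0$. In any other model it can be altered on tied or atomless fibres at no cost.

We call a model *smooth* if it has one of two forms.

- **(S0)** $n=m$, $g$ is Lipschitz, $P$ has a density $p$, and $\det Dg\ne0$ holds $P$-a.e.
- **(S1)** $\Theta$ is open, $g$ is $C^1$ with $Dg$ of rank $m$, and $P$ has a continuous density $p$ with compact support in $\Theta$.

By the area and coarea formulas and the implicit function theorem, smooth models have fibre dimension $d=n-m$, and $q_r\propto p/\sqrt{\det(Dg\,Dg^T)}$ on $\Sigma_r$.

*Problem Statement*: We observe $N$ independent copies of $(\theta,\tilde r)$, where $\tilde r=g(\theta)+\sigma\xi$ and $\xi$ is independent of $\theta$ with a fixed law. We seek a map $f$ with small error
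$$\mathcal E(f)=\mathbb E\,e(r,f(r)),\qquad e(r,u)=\min\{1,\operatorname{dist}(u,M(r))^2\}.$$

Suppose that $f$ takes values in $\Theta$ and that $\operatorname{diam}\Theta\le D$, with $D\ge1$. In a tie-free model with $d=0$, the error of Goswami and Grover, $\mathbb E\|f(r)-g^{-1}_{max}(r)\|^2$, is then at most $D^2\mathcal E(f)$. In any model with Lipschitz $g$, the response error $\mathbb E\|g(f(r))-r\|^2$ is at most $\operatorname{Lip}(g)^2D^2\mathcal E(f)$.

## 3 Background and existing approaches

**Inverse estimation:** The theorem of Goswami and Grover (2022) is the only guarantee for PATHFINDER that we know of. Okuno and Imaizumi (2024) obtain minimax rates for planar bi-Lipschitz maps, which are invertible. Wetzel (2026) inverts non-injective maps by learning corrections to anchor points. Hanneke et al. (2026) study learning with several correct answers, using hypotheses that describe the set of correct answers. Our family needs to contain only one selection.

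**Mode estimation:** Regression by maximizing a kernel score is known as modal regression (Lee 1993). The closest analysis is by Feng, Fan, and Suykens (2020), who assume a scalar output with a conditional density and a unique mode. Chen et al. (2016) estimate all local modes from a smooth joint density. Neither setting contains noiseless inversion, where the conditional laws are singular. For a single density on $\mathbb R^d$ with a quadratic peak, the optimal squared error is $N^{-2/(d+4)}$ (Donoho and Liu 1991; Arias-Castro, Qiao, and Zheng 2022). This is our exponent at $\gamma=\infty$, and our peak conditions are modelled on theirs.

**Reweighting and margins:** Eliminating weights to obtain a robust loss is a classical device (Black and Rangarajan 1996). Related reweighting schemes are studied by Duchi and Namkoong (2019) and Dewaskar et al. (2023). The margin condition and the argument giving the exponent $\gamma/(\gamma+2)$ come from classification (Tsybakov 2004; Massart and Nédélec 2006). Our lower bound uses Assouad's method, with a construction that hides the informative responses among tied ones.

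## 4 PATHFINDER

Let $Q$ be the law of $(\theta,\tilde r)$ and $Q_N$ the empirical law. We allow $N=\infty$, with $Q_\infty=Q$. For $\ell_f=\|f(\tilde r)-\theta\|^2$, PATHFINDER minimizes
$$J(f)=\min\big\{Q_N[w\ell_f+\beta w^2]:\ w\ge0,\ Q_Nw=1\big\}$$
over a family $\mathcal F$ of Borel maps. Our $\beta$ is that of the population objective of Goswami and Grover. Their sample objective is the same after rescaling $\beta$ by $N$.

We call $f\in\mathcal F$ an **$\eta$-solution** if $J(f)\le(1+\eta)J(f_0)$. When $f_0\in\mathcal F$, every minimizer is a $0$-solution. A positive $\eta$ covers both inexact optimization and families that only approximate $f_0$ (Supp. Sec. 1).

What does a small value of $J$ say about $f$? Put $K(x)=(1-x^2)_+^2$ and $\phi_{f,t}=K(\|f(\tilde r)-\theta\|/t)$.

**Lemma 1.** *For each $f$ there is a unique $\tau=\tau(f)>0$ with $Q_N(\tau^2-\ell_f)_+=2\beta$. Moreover,*
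$$J(f)=\max_{t>0}\Big\{t^2-\frac{t^4}{4\beta}Q_N\phi_{f,t}\Big\},$$
*and the maximum is attained at $\tau$. If $J(f')\le(1+\eta)J(f)$, then $Q_N(\phi_{f,\tau}-\phi_{f',\tau})\le4\eta\beta/\tau^2$.*

*Proof.* See Supp. Sec. 1. ∎

Every solution therefore scores almost as well as $f_0$ at the bandwidth $\tau(f_0)$. We never need to control the bandwidth of the fitted function. A ball of radius $t$ around $f_0(r)$ has conditional mass of order $t^d$, so the equation for $\tau(f_0)$ leads to the scale
$$h=\beta^{1/(d+2)}.$$

## 5 Results

Throughout, $0<\beta\le1$ and $0<\delta\le1/2$. Let $H$ be such that, on any $2N$ responses, $\mathcal F$ has a uniform cover of radius $h/N^2$ with at most $e^H$ elements. Set
$$\kappa=\frac{H+\log(N/\delta)}{N}.$$
For a finite family, $H=\log|\mathcal F|$ is admissible. For uniformly bounded families whose coordinates have pseudo-dimension $V$, such as clipped ReLU networks, $H=O(nV\log(N/h))$ (Anthony and Bartlett 1999, Theorem 12.2). When $N=\infty$, we set $\kappa=0$ and leave $\mathcal F$ unrestricted.

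### 5.1 Theoretical Result: Consistency

**Theorem 1.** *Fix a model of fibre dimension $d\ge0$. Consider any sequence of $(\beta,N,\sigma,\eta,\delta,\mathcal F)$ along which*
$$\beta\to0,\qquad \eta\to0,\qquad \kappa/h^d\to0.$$
*Assume either that $\sigma=0$, or that the model is smooth and $\sigma/h\to0$. Then there is a sequence $\epsilon\to0$ such that, with probability at least $1-\delta$, every $\eta$-solution satisfies $\mathcal E(f)\le\epsilon$.*

*Proof.* See Supp. Sec. 3. ∎

For bounded $\Theta$, the theorem of Goswami and Grover is the tie-free case with $d=0$, $N=\infty$ and $\sigma=\eta=0$. Its Lipschitz assumption is not needed. For smooth models with $n>m$, Theorem 1 identifies what the method learns: a maximizer of $p/\sqrt{\det(Dg\,Dg^T)}$ on each fibre.

### 5.2 Theoretical Result: Rates

Rates depend on how clearly the best stimuli stand out. For $d=0$, define the gap
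$$\Delta(r)=\pi(r)-\max_{x\in\mathbb R^n\setminus M(r)}q_r(x).$$
For $d\ge1$, let $\Delta(r)$ be the largest number in $[0,\pi(r)]$ such that $q_r(x)\le\pi(r)-\Delta(r)e(r,x)$ on $\Sigma_r$. Ties do not force the gap to vanish.

For $\gamma\in(0,\infty]$, the class $\mathcal P_d(\gamma,\Lambda)$ consists of the models of fibre dimension $d$ with the following properties.

1. $\nu(\Delta<s)\le(\Lambda s)^\gamma$ for $0<s<1/\Lambda$. For $\gamma=\infty$, this means $\Delta\ge1/\Lambda$.
2. If $d\ge1$, then $\alpha\le\Lambda$, $t_0\ge1/\Lambda$ and $\varepsilon(t)\le\Lambda t$. Also $q_r(x)\ge\pi(r)-A(r)\operatorname{dist}(x,M(r))^2$ on $\Sigma_r$, for some $A\ge0$ with $\mathbb EA\le\Lambda$.

By Taylor's theorem, property 2 holds for some $\Lambda$ in every (S1) model with $g\in C^3$ and $p\in C^2$. One takes $A$ to be a constant divided by the response density.

Let $\operatorname{sep}(r)$ be the infimum of the distances between distinct points of $\operatorname{supp}\mu_r$. The bias caused by regularization is
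$$b=\begin{cases}\nu(\operatorname{sep}(r)<C_0\sqrt\beta),&d=0,\\[2pt] \beta^{2/(d+2)},&d\ge1.\end{cases}$$

**Theorem 2.** *There are constants $C_0,C$, depending only on $d,\gamma,\Lambda$, such that the following holds for every model in $\mathcal P_d(\gamma,\Lambda)$ with $\sigma=0$. With probability at least $1-\delta$, every $\eta$-solution satisfies*
$$\mathcal E(f)\le C\Big(b+\sqrt{\kappa/h^d}+\eta\Big)^{\gamma/(\gamma+1)}.\tag{1}$$
*If $d=0$ and the model is tie-free, then also*
$$\mathcal E(f)\le C(b+\eta)^{\gamma/(\gamma+1)}+C\kappa^{\gamma/(\gamma+2)}.\tag{2}$$
*If the model has form (S1) with $g\in C^2$ and $p$ Lipschitz, and $\mathbb E\|\xi\|<\infty$, then (1) holds for every $\sigma$ with $b$ replaced by $b+C'\sigma/h$. Here $C'$ depends on the model and the noise law.*

*Proof.* See Supp. Sec. 4. ∎

For $d\ge1$ and $\kappa\le1$, the choice $\beta=\kappa^{(d+2)/(d+4)}$ gives $0$-solutions the error
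$$\mathcal E(f)\le C\kappa^{\frac{2\gamma}{(d+4)(\gamma+1)}}.\tag{3}$$
For $d=0$, (3) holds whenever $b\le\sqrt\kappa$. If $\operatorname{sep}$ is bounded below, then $b=0$ for all small $\beta$, so no tuning with $N$ is needed.

### 5.3 Theoretical Result: Optimality

**Theorem 3.** *For every $d\ge0$ and $\gamma\in(0,\infty]$ there are $\Lambda_0,c>0$ with the following property. For all integers $1\le V\le N$, there are a $1$-Lipschitz $g$ and a family $\mathcal F$ of $2^V$ maps such that every estimator $\hat f$ based on $N$ noiseless samples obeys*
$$\sup_P\ \mathbb E\,\mathcal E(\hat f)\ge c\,(V/N)^{\frac{2\gamma}{(d+4)(\gamma+1)}}.$$
*The supremum is over laws $P$ for which $(g,P)\in\mathcal P_d(\gamma,\Lambda_0)$, some maximal pseudoinverse lies in $\mathcal F$, and $\operatorname{sep}\ge2$ if $d=0$. For $d=0$, the corresponding statement over tie-free models holds with the rate $(V/N)^{\gamma/(\gamma+2)}$.*

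*Proof.* See Supp. Sec. 5. ∎

The estimator may know $g$ and need not take values in $\mathcal F$. For $\delta=1/N$ and $V\ge\log N$, we have $\kappa\asymp V/N$. Hence (2) and (3) are minimax optimal up to constants, jointly in the sample size and the entropy.

The next result shows that the dependence on $\sigma$ and $\beta$ is a property of the method itself.

**Theorem 4.** *Let $N=\infty$. In each case below there is a two-element family, containing a maximal pseudoinverse, whose unique minimizer $f$ has the stated error.*

*(a) For every $d\ge0$ and $c_*>0$, there is an (S1) model with bounded noise in which $\mathcal E(f)=1$ for all small $\beta,\sigma$ with $\sigma\ge c_*h$.*

*(b) For $d\ge1$, $\gamma\in(0,\infty]$, $\sigma=0$ and every small $\beta$, some model in $\mathcal P_d(\gamma,\Lambda_0)$ has $\mathcal E(f)\ge c\,b^{\gamma/(\gamma+1)}$.*

*(c) For $g(\theta)=\theta^2$, $P$ uniform on $[-1,1]$, $\sigma=0$ and every small $\beta$, we have $\mathcal E(f)\ge c\sqrt\beta$. Here $\gamma=\infty$ and $b\asymp\sqrt\beta$.*

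*In (b) and (c), the family depends on $\beta$.*

*Proof.* See Supp. Sec. 6. ∎

### 5.4 Toy Examples

Branches of the inverse meet at critical points of $g$, so $\operatorname{sep}$ is usually not bounded below. The bias is still explicit.

**Proposition 5.** *Let $n=m$, let $\Theta$ be compact and convex, and let $P$ have a bounded density. Suppose that $g$ is $C^2$, that its fibres have bounded cardinality, and that $\operatorname{Leb}\{|\det Dg|\le s\}=O(s)$. Then $b=O(\sqrt\beta)$.*

*Proof.* See Supp. Sec. 4. ∎

This covers the noiseless versions of all three toy mappings of Goswami and Grover, with uniform $P$. For $0$-solutions, Theorem 2 gives the following bounds.

| Forward mapping | $\Theta$ | $\gamma$ | Order of the bound on $\mathcal E$ |
|---|---|---|---|
| $e^{-\theta^2/2}$ | $[-3,3]$ | $\infty$ | $\sqrt\beta+\sqrt\kappa$ |
| $\cos(2\pi\theta)$ | $[0,3]$ | $\infty$ | $\sqrt\beta+\sqrt\kappa$ |
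| $(\theta^2-4)^2$ | $[-3,3]$ | $1$ | $(\sqrt\beta+\sqrt\kappa)^{1/2}$ |

In the first two rows all atoms tie, so $\Delta=1/2$ and $\Delta=1/6$ respectively. In the third, for $r<16$, the atoms are $\pm\theta_-$ and $\pm\theta_+$, where $\theta_\pm^2=4\pm\sqrt r$. Their masses are proportional to $1/|\theta|$, so $\Delta=\sqrt r/(\theta_++\theta_-)^2\ge\sqrt r/16$. For $r>16$ we have $\Delta=1/2$. Thus $\nu(\Delta<s)=O(s)$.

## 6 Discussion and Limitations

**Data efficiency**: The noiseless bounds depend on $n$ and $m$ only through $d$ and the entropy of $\mathcal F$. They require no continuity of $\mu_r$ in $r$. PATHFINDER pays for the complexity of one branch, whereas a method that first estimates the whole conditional law must describe all of them.

**Choice of $\beta$**: At the noiseless population level, the error bound improves as $\beta$ decreases. With noise, $\beta$ must be large compared with $\sigma^{d+2}$ to guarantee a maximal branch. In Theorem 4(a), the method returns another valid pseudoinverse, one whose residuals are less sensitive to noise.

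**The cost of ties**: Any maximal pseudoinverse is accepted by $\mathcal E$, yet ties make the problem harder. For $d=0$ and $\gamma=\infty$, the optimal error changes from $H/N$ to $\sqrt{H/N}$. Random fluctuations on tied responses can mask errors on the others.

**Limitations of our study**: The results are theoretical, and we do not prove that gradient methods find $\eta$-solutions. The noise level must vanish for consistency. The lower bounds use an unknown $P$ that varies roughly across fibres, so a known or smoother $P$ may permit faster rates. We do not determine the tie-free minimax rate for $d\ge1$. In terms of pseudo-dimension, the upper and lower bounds differ by a logarithm. On unbounded $\Theta$ we control only the truncated error $\mathcal E$. Integer spike counts driven by continuous stimuli are not smooth models.

# Supplementary Material

The positive constants $c,C$ may change from line to line.

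## Supp. Sec. 1: From the objective to a kernel score

**Proof of Lemma 1.** The function $t\mapsto Q_N(t^2-\ell_f)_+$ is continuous, vanishes at $0$, is unbounded, and is strictly increasing once positive. This gives $\tau$. For $w\ge0$,
$$w\ell_f+\beta w^2\ge t^2w-\frac{(t^2-\ell_f)_+^2}{4\beta},$$
with equality at $w=(t^2-\ell_f)_+/(2\beta)$. Integrating shows that $J(f)$ is at least the stated expression for every $t$. At $t=\tau$ the equality weight is feasible, which proves the formula.

In particular $J(f)\le\tau^2$. Therefore
$$\tau^2-\frac{\tau^4}{4\beta}Q_N\phi_{f',\tau}\le J(f')\le\tau^2-\frac{\tau^4}{4\beta}Q_N\phi_{f,\tau}+\eta\tau^2,$$
which is the last claim. ∎

**Lemma 2.** *Let $L\ge4$ and $I=[h/L,Lh]$. Suppose that $4t^d/L\le Q\phi_{f_0,t}\le Lt^d/4$ for $t\in I$. There are $c,C$, depending only on $L$ and $d$, such that if $\kappa\le ch^d$, the following holds with probability at least $1-\delta$. The bandwidth $\tau=\tau(f_0)$ lies in $I$, and for every $\eta\ge0$, every $\eta$-solution satisfies*
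$$Q\psi\le C\big(\sqrt{\kappa\,Q\psi^2}+\kappa+\eta h^d\big),\qquad\psi=\phi_{f_0,\tau}-\phi_{f,\tau}.\tag{4}$$

*Proof.* We use Theorem 6 of Maurer and Pontil (2009). Consider a class of $[0,1]$-valued functions whose uniform covering number at radius $1/N$, on any $2N$ points, is at most $\mathcal N$. For $N\ge16$, with probability at least $1-\delta$, every $u$ in the class satisfies
$$Qu-Q_Nu\le\sqrt{\frac{18V_N(u)\log(10\mathcal N/\delta)}N}+\frac{15\log(10\mathcal N/\delta)}{N-1}.$$
Here $V_N$ is the sample variance, so $V_N(u)\le2Q_N(u-a)^2$ for every constant $a$.

Let $\mathcal G$ consist of the functions $\phi_{f_0,t}$ and $\phi_{f_0,t}-\phi_{f,t}$, for $f\in\mathcal F$ and $t\in I$. Apply the inequality to the functions $(1\pm\psi)/2$ and $1-\psi^2$, for $\psi\in\mathcal G$. For $t\in I$, the function $K(x/t)$ is $(2L/h)$-Lipschitz in each of $x$ and $t$. Small $\kappa$ forces $N$ to be large. Covering both $\mathcal F$ and $I$ at radius $h/N^2$ therefore gives $\mathcal N\le CN^2e^H$.

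Since $\psi^4\le\psi^2$, both $|Q\psi-Q_N\psi|$ and $Q_N\psi^2-Q\psi^2$ are at most $C(\sqrt{\kappa Q_N\psi^2}+\kappa)$. The second bound implies $Q_N\psi^2\le2Q\psi^2+C\kappa$. Hence
$$|Q\psi-Q_N\psi|\le C\big(\sqrt{\kappa Q\psi^2}+\kappa\big)\quad\text{for all }\psi\in\mathcal G.\tag{5}$$
This is trivial when $N=\infty$.

For small $c$, (5) gives $2t^d/L\le Q_N\phi_{f_0,t}\le Lt^d/2$ on $I$. Let $G(t)=Q_N(t^2-\ell_{f_0})_+$. From $K(x)\le(1-x^2)_+\le2K(x/2)$ we get
$$t^2Q_N\phi_{f_0,t}\le G(t)\le2t^2Q_N\phi_{f_0,2t}.\tag{6}$$
Thus $G(h/L)\le\beta/L<2\beta<2L^{d+1}\beta\le G(Lh)$, and so $\tau\in I$. Lemma 1 now gives $Q_N\psi\le C\eta h^d$ for the function $\psi$ in (4). Combining this with (5) finishes the proof. ∎

**Approximate families.** Suppose that $f_1\in\mathcal F$ and $\sup\|f_1-f_0\|\le a\le h$. Using the optimal weight of $f_0$ and Minkowski's inequality gives $\sqrt{J(f_1)}\le\sqrt{J(f_0)}+a$. Lemma 1 and (6) give $J(f_0)\ge\tau^2/2$. On the event of Lemma 2, every minimizer over $\mathcal F$ is therefore an $\eta$-solution with $\eta=Ca/h$.

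## Supp. Sec. 2: Noise and fibre geometry

Put $c_d=\int_{\mathbb R^d}K(\|y\|)\,dy$, with $c_0=1$. Define
$$k_t(r,u)=\frac1{c_dt^d}\int K(\|u-x\|/t)\,\mu_r(dx),\qquad S_t(f)=\mathbb E\,k_t(r,f(r)),$$
$$\omega(t)=\sup_f\Big|\frac{Q\phi_{f,t}}{c_dt^d}-S_t(f)\Big|.$$
The supremum is over all Borel $f$. If $\sigma=0$, then $\omega=0$.

**Lemma 3.** *In a smooth model, $\omega(t)\to0$ whenever $\sigma\to0$ and $\sigma/t\to0$. Under the noise assumptions of Theorem 2, $\omega(t)\le C\sigma(1+1/t)$.*

*Proof.* We write $P=\sum_jP_j$, where each $P_j$ is carried by a set on which $\theta\mapsto(g(\theta),\Pi_j\theta)$ has a Lipschitz inverse $\Phi_j$. Here $\Pi_j$ is a projection onto $d$ coordinates.

Under (S1), the inverse function theorem and a smooth partition of unity give a finite sum of this kind. Under (S0), we use Federer (1969, Lemma 3.2.2): the set where a Lipschitz map has injective derivative is a countable union of Borel sets on each of which the map has a Lipschitz inverse. We make these sets disjoint and restrict $P$ to them.

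Extend $\Phi_j$ to an $L_j$-Lipschitz map on $\mathbb R^n$, keeping $\Pi_j\Phi_j(r,y)=y$. Since $\Phi_j$ maps null sets to null sets, the image of $P_j$ has a density $\rho_j(r,y)$. Write $\|\rho\|_*=\int\sup_y|\rho(r,y)|\,dr$. Under (S0) this is the $L^1$ norm. Under (S1), each $\rho_j$ is continuous with compact support. In both cases $\sum_j\|\rho_j\|_*<\infty$, and translates of $\rho_j$ vary continuously in this norm.

A change of variables gives
$$Q\phi_{f,t}=\sum_j\mathbb E_\xi\iint K\Big(\frac{\|f(r)-\Phi_j(r-\sigma\xi,y)\|}t\Big)\rho_j(r-\sigma\xi,y)\,dy\,dr.$$
The kernel vanishes unless $\|y-\Pi_jf(r)\|<t$. Subtracting the same formula with $\sigma=0$ yields
$$\omega(t)\le C\sum_j\mathbb E_\xi\Big[\|\rho_j(\cdot-\sigma\xi,\cdot)-\rho_j\|_*+\min\Big\{1,\frac{2L_j\sigma\|\xi\|}t\Big\}\|\rho_j\|_*\Big].$$
Dominated convergence proves the first claim. For the second, the finitely many $\rho_j$ are Lipschitz with compact support, so the first term in the bracket is at most $C\sigma\|\xi\|$. ∎

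**Lemma 4.** *Let $d\ge1$, $t\le t_0$ and $\chi(t)=(1+\varepsilon(t)^2)^{d/2}$. For every $u\in\mathbb R^n$ and $x_0\in M(r)$,*
$$k_t(r,u)\le\chi(t)\sup_{\Sigma_r\cap B(u,t)}q_r,\qquad k_t(r,x_0)\ge\chi(t)^{-1}\inf_{\Sigma_r\cap B(x_0,t)}q_r.$$
*Here and below, an empty supremum is $0$.*

*Proof.* For the first bound, we may assume that $B(u,t)$ contains a point $x_1\in\operatorname{supp}\mu_r$. The fibre is relatively closed in $B(x_1,2t)$, so $u$ has a nearest point $x\in\Sigma_r$, and $\|x-x_1\|<2t$. Use tangent and normal coordinates centred at $x$. Then $u=(0,z)$, and in $B(x,2t)\supset B(u,t)$ the fibre is a graph $(y,\varphi(y))$. Its area element lies in $[1,\chi(t)]$, and $\|u-(y,\varphi(y))\|\ge\|y\|$. Since $K$ is nonincreasing on $[0,\infty)$, the first bound follows.

For the second, use the graph at $x_0$ and $\|(y,\varphi(y))\|\le\sqrt{1+\varepsilon(t)^2}\,\|y\|$. ∎

## Supp. Sec. 3: Proof of Theorem 1

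**Behaviour on one fibre.** Fix $s>0$ and put
$$\Gamma(r)=\pi(r)-\sup\{q_r(x):x\in\Sigma_r,\ \operatorname{dist}(x,M(r))\ge s\}.$$
Then $0<\Gamma\le\pi$. For $d=0$ this holds because only finitely many atoms exceed $\pi(r)/2$. For $d\ge1$ it follows from continuity and compact support.

We claim that $k_t(r,f_0(r))\to\pi(r)$ as $t\to0$, and that for all sequences $t_j\to0$ and $u_j\in\mathbb R^n$,
$$\limsup_j\Big[k_{t_j}(r,u_j)+\Gamma(r)\,\mathbb I\{\operatorname{dist}(u_j,M(r))\ge2s\}\Big]\le\pi(r).\tag{7}$$
For $d\ge1$, both claims follow from Lemma 4. For $d=0$, use $\mu_r(\{u\})\le k_t(r,u)\le\mu_r(B(u,t))$. Along a subsequence with $u_j\to u$, the upper limit of $\mu_r(B(u_j,t_j))$ is at most $\mu_r(\{u\})$. Along one with $\|u_j\|\to\infty$, it is $0$. Both claims follow.

For small $t$, we have $k_t\le1$ if $d=0$ and $k_t\le2\pi(r)$ if $d\ge1$. Hence $S_t(f_0)\to\alpha\in(0,\infty)$ and $\sup_fS_t(f)\le C$.

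**Solutions have nearly maximal score.** Index the sequence in the theorem by $j$, and choose $L\ge4$ with $8/L\le c_d\alpha\le L/8$. Let $I_j$ be the corresponding interval. By Lemma 3, $\sup_{I_j}\omega\to0$, so Lemma 2 applies for large $j$. In (4),
$$Q\psi^2\le Q\phi_{f_0,\tau}+Q\phi_{f,\tau}\le Ch^d.\tag{8}$$
Divide (4) by $c_d\tau^d$. We obtain deterministic numbers $z_j\to0$ such that, with probability at least $1-\delta$, every $\eta$-solution belongs to
$$\mathcal A_j=\{f:\ S_t(f)\ge\alpha-z_j\text{ for some }t\in I_j\}.$$

**Conclusion.** Take any $f_j\in\mathcal A_j$, with corresponding $t_j$. The reverse Fatou lemma and (7) give
$$\limsup_j\Big(S_{t_j}(f_j)+\mathbb E\big[\Gamma\,\mathbb I\{\operatorname{dist}(f_j(r),M(r))\ge2s\}\big]\Big)\le\alpha.$$
The second term must therefore tend to $0$. Since $\Gamma>0$, the probability of the event inside it tends to $0$, and $\limsup\mathcal E(f_j)\le4s^2$. Both $s$ and $(f_j)$ were arbitrary, so $\sup_{\mathcal A_j}\mathcal E\to0$. ∎

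## Supp. Sec. 4: Proofs of Theorem 2 and Proposition 5

**The margin.** Let $0\le u(r)\le1$ have mean $X$. For $s\le1/\Lambda$, we have $\mathbb E[\Delta u]\ge s(X-\nu(\Delta<s))$. Choosing $\Lambda s=(X/2)^{1/\gamma}$ gives
$$\mathbb E[\Delta u]\ge cX^{1+1/\gamma}.\tag{9}$$
For $\gamma=\infty$ this is immediate. In particular, $c\le\alpha\le C$ throughout the class.

Fix $L\ge4$ with $8/L\le c_d\alpha\le L/8$ on the class. Put $C_0=2L$ and $\bar\omega=\sup_I\omega$. Since $\mathcal E\le1$, we may assume that $b+\bar\omega$ and $\kappa/h^d$ are below a small constant. For $d\ge1$, this ensures $Lh\le\min\{1,t_0\}$.

**The bias.** We show that for all $t\in I$ and all $f$,
$$S_t(f_0)\ge\alpha-Cb,\qquad S_t(f)\le\alpha-c\,\mathbb E[\Delta\,e(r,f(r))]+Cb.\tag{10}$$

Let $d\ge1$. Then $\chi(t)\le1+Ct^2$, and $e(r,x)\ge e(r,u)/2-t^2$ for $x\in B(u,t)$. Lemma 4 and $\Delta\le\pi$ give
$$k_t(r,u)\le\pi-\tfrac12\Delta\,e(r,u)+Ct^2\pi,\qquad k_t(r,f_0(r))\ge\pi-Ct^2(\pi+A).$$
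Taking expectations proves (10).

Let $d=0$, and put $e_t(r,u)=\min\{1,\operatorname{dist}(u,M(r))^2/t^2\}$. If $\operatorname{sep}(r)\ge2Lh$, then $B(u,t)$ contains at most one support point. If it contains no point of $M(r)$, then $k_t\le\pi-\Delta$. Otherwise $k_t=\pi(1-e_t)^2$. In both cases $k_t\le\pi-\Delta e_t$, and $k_t(r,f_0(r))=\pi$. The remaining responses have probability $b$, and on them all these quantities lie in $[0,1]$. Thus
$$S_t(f_0)\ge\alpha-b,\qquad S_t(f)\le\alpha-\mathbb E[\Delta\,e_t(r,f(r))]+b.\tag{11}$$
Since $e_t\ge e/L^2$, this implies (10).

**Proof of (1).** By (10), the hypothesis of Lemma 2 holds, and so does (8). Combining (4), (9) and (10),
$$\mathcal E(f)^{1+1/\gamma}\le C\big(b+\bar\omega+\sqrt{\kappa/h^d}+\eta\big).$$
This is (1) when $\sigma=0$. In the noisy case, Lemma 3 gives $\bar\omega\le C'\sigma/h$.

**Proof of (2).** Let $X=\mathbb E\,e_\tau(r,f(r))$. We have $|\psi|\le\min\{1,2\|f(r)-f_0(r)\|/\tau\}$. Without ties, this gives $Q\psi^2\le4X$. By (4), (9) and (11),
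$$X^{1+1/\gamma}\le C\big(b+\eta+\kappa+\sqrt{\kappa X}\big).$$
If the last term dominates, then $X\le C\kappa^{\gamma/(\gamma+2)}$. Otherwise $X\le C(b+\eta+\kappa)^{\gamma/(\gamma+1)}$. Since $\kappa\le1$ and $\mathcal E(f)\le L^2X$, (2) follows. ∎

**Proof of Proposition 5.** Suppose that $g(\theta)=g(\theta')$ and $0<\|\theta-\theta'\|<s$. Taylor's theorem gives $\|Dg(\theta)(\theta'-\theta)\|\le C\|\theta'-\theta\|^2$, so $|\det Dg(\theta)|\le Cs$. Hence $\{\operatorname{sep}<s\}$ is contained in $U=g(\{|\det Dg|\le Cs\})$. By the area formula, $\operatorname{Leb}(U)\le Cs^2$. A second use of that formula, with the bound on fibre sizes, gives
$$\nu(U)\le P(|\det Dg|\le s)+\frac Cs\int_{g^{-1}(U)}|\det Dg|\le Cs+\frac Cs\operatorname{Leb}(U)\le Cs.$$
Take $s=C_0\sqrt\beta$. ∎

## Supp. Sec. 5: Proof of Theorem 3

**Construction.** Let $\Theta=\{(sr,y):s=\pm1,\ r\in[1,2],\ y\in\mathbb R^d\}$ and $g(sr,y)=r$. Each fibre consists of two flat sheets at distance at least $2$. When $d=0$, read $\|y\|=0$.

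Let $\lambda\le1/2$ be the reciprocal of an integer, and put
$$\zeta=\lambda^{1/\gamma}/4,\qquad a(y)=(1-\|y\|^2)_+,\qquad z(y)=(\zeta-\|y\|^2)_+.$$
Split $[1,2]$ into $V$ equal cells. For $v\in\{\pm1\}^V$, let $f_v(r)=(v_jr,0)$ on cell $j$. These maps form $\mathcal F$.

Subdivide the cells into equal blocks, $W\ge8(N+1)^2$ in total. Split each block into $1/\lambda$ equal slots, and *mark* one slot in each block. On cell $j$, let $P$ have density proportional to the following entries.

| | Sheet $s=v_j$ | Sheet $s=-v_j$ |
|---|---|---|
| $r$ marked | $a$ | $a-z$ |
| $r$ unmarked | $a-\min\{\lVert y\rVert^2,\ \lambda z/(1-\lambda)\}$ | $a$ |

**Membership in the class.** All entries lie between $a/2$ and $a$. The response density and all normalizing factors are therefore bounded above and below by positive constants. The overall normalizing constant depends on neither $v$ nor the marks, and every block has probability $1/W$.

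At a marked response, $M(r)=\{f_v(r)\}$ and $\Delta\ge c\zeta$, because $a-z\le1-\zeta$. At an unmarked response, $M(r)=\{(\pm r,0)\}$ and $\Delta\ge c$. Marked responses have probability at most $C\lambda$, so the choice of $\zeta$ gives the margin condition with a fixed $\Lambda_0$.

On a sheet containing a maximizer, the entry is at least $1-2\|y\|^2$. Any other sheet is at distance at least $2$ from $M(r)$. Thus property 2 holds with $A=C$ and $\varepsilon=0$. Finally, $f_v$ is a maximal pseudoinverse.

**Averaging over the marks.** Choose the marks independently and uniformly, and let $\bar P_v$ be the averaged law. Its unnormalized densities on the sheets $v_j$ and $-v_j$ are
$$a-\min\{(1-\lambda)\|y\|^2,\lambda z\}\qquad\text{and}\qquad a-\lambda z.$$
They differ by $(\lambda z-(1-\lambda)\|y\|^2)_+$. This difference is at most $\lambda\zeta$ and vanishes unless $\|y\|^2\le2\lambda\zeta$. Where it is nonzero, both densities are at least $1/2$.

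Changing $v_j$ swaps the two sheets on cell $j$. If $v,v'$ differ in one coordinate, the squared Hellinger distance between $\bar P_v$ and $\bar P_{v'}$ is therefore at most $C(\lambda\zeta)^{2+d/2}/V$. Take the largest admissible $\lambda$ with $(\lambda\zeta)^{2+d/2}\le c'V/N$. For small $c'$, the total variation distance between $\bar P_v^{\otimes N}$ and $\bar P_{v'}^{\otimes N}$ is at most $1/2$, and
$$\lambda\ge c\,(V/N)^{\frac{2\gamma}{(d+4)(\gamma+1)}}.$$

**The risk.** Fix $r$ in cell $j$, and let $\hat v(r)\in\{\pm1\}$ be the sign of the first coordinate of $\hat f(r)$. If $r$ is marked and $\hat v(r)\ne v_j$, then $e(r,\hat f(r))=1$. For uniform $v$ and data drawn from $\bar P_v^{\otimes N}$, the total variation bound shows that $\hat v(r)\ne v_j$ with probability at least $1/4$.

With probability at least $7/8$, the responses $r,r_1,\dots,r_N$ lie in distinct blocks. On such samples, independence of the marks gives the following identity for the densities $p$ of $P$ and $\bar p_v$ of $\bar P_v$:
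$$\mathbb E_{\rm marks}\Big[\mathbb I\{r\text{ marked}\}\prod_ip(\theta_i)\Big]=\lambda\prod_i\bar p_v(\theta_i).$$
The average of $\mathbb E\,e(r,\hat f(r))$ over $v$ and the marks is thus at least $\lambda/8$. Integrate over $r$, using the lower bound on the response density. Some choice of $v$ and marks then has $\mathbb E\,\mathcal E(\hat f)\ge c\lambda$.

**Tie-free models.** Let $d=0$. Split only $[1,1+\lambda]$ into $V$ cells, and use the marked row throughout them. On $(1+\lambda,2]$, give the positive sheet weight $1$ and the negative sheet weight $0$, and set $f_v(r)=r$. These models are tie-free and satisfy the same margin condition.

Changing one sign now costs squared Hellinger distance at most $C\lambda\zeta^2/V$. We can therefore take $\lambda\asymp(V/N)^{\gamma/(\gamma+2)}$. The same two-point comparison, at each $r\in[1,1+\lambda]$, gives risk at least $c\lambda$. ∎

## Supp. Sec. 6: Proof of Theorem 4

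By Lemma 1, $J(f_1)<J(f_0)$ whenever
$$Q\phi_{f_1,\tau}>Q\phi_{f_0,\tau}\quad\text{at }\tau=\tau(f_1).\tag{12}$$
In each part we verify (12) for $\mathcal F=\{f_0,f_1\}$. Note that (6) holds with $f_1$ in place of $f_0$.

**(a)** Let $R\ge1$. On $\{(\theta_1,y)\in\mathbb R\times\mathbb R^d:\theta_1\ne0\}$, put $g=\theta_1/R$ for $\theta_1>0$ and $g=-R\theta_1$ for $\theta_1<0$. Draw $r$ from a continuous density with compact support in $(1,2)$, and independently draw $y$ with density proportional to $a(y)$. Independently set $\theta_1=Rr$ with probability $2/3$, and $\theta_1=-r/R$ otherwise. Then $f_0(r)=(Rr,0)$, while $f_1(r)=(-r/R,0)$ has $\mathcal E(f_1)=1$.

Let $\xi$ be uniform on $[-1,1]$ and let $\sigma,t\le1/2$. Only its own sheet contributes to the score of each map. There the residuals have norms $\|(R\sigma\xi,y)\|$ and $\|(\sigma\xi/R,y)\|$, respectively. With constants depending only on $d$,
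$$Q\phi_{f_0,t}\le\frac{Ct^{d+1}}{R\sigma},\qquad Q\phi_{f_1,t}\ge ct^d\min\{1,Rt/\sigma\}.$$
By (6), $\tau\le1/2$ for small $\beta$. If $R\tau<\sigma$, the ratio $Q\phi_{f_0,\tau}/Q\phi_{f_1,\tau}$ is at most $C/R^2$. Otherwise (6) gives $\tau\le Ch\le C\sigma/c_*$, and the ratio is at most $C/(c_*R)$. A large fixed $R$ gives (12).

**(b)** Use $g,a,z,\zeta$ from Supp. Sec. 5, now with any $\lambda\in(0,1/2]$. On the positive and negative sheets, take densities proportional to $(a,\ a-z)$ for $r\le1+\lambda$, and to $((1-2\|y\|^2)_+,\ a)$ otherwise. The same checks put this model in $\mathcal P_d(\gamma,\Lambda_0)$, after enlarging $\Lambda_0$ if necessary.

The map $f_0(r)=(r,0)$ is maximal, and $f_1(r)=(-r,0)$ has $\mathcal E(f_1)\ge c\lambda$. For $t\le1/2$,
$$Q\phi_{f_1,t}\asymp t^d,\qquad Q\phi_{f_1,t}-Q\phi_{f_0,t}\ge t^d(ct^2-C\lambda\zeta).$$
By (6), $\tau\asymp h$. Choose $\lambda$ so that $\lambda\zeta=c'h^2$, with $c'$ small. Then (12) holds and $\lambda\asymp b^{\gamma/(\gamma+1)}$.

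**(c)** Here $h=\sqrt\beta$, and $s=\sqrt r$ is uniform on $[0,1]$. Let $f_0=s$. Let $f_1=0$ when $s\le h/2$ or $s\ge1-h/200$, and $f_1=s$ elsewhere. Then $\mathcal E(f_1)\ge ch$. For small $h$ we have $Q(\ell_{f_1}=0)\ge1/4$, so the equation for $\tau$ gives $2h^2\le\tau^2\le8h^2$.

For $s\le h/2$, put $u=s^2/\tau^2\le1/8$. The conditional score of $f_1$ exceeds that of $f_0$ by
$$(1-u)^2-\tfrac12\big(1+(1-4u)^2\big)=2u-7u^2\ge u.$$
The total gain is at least $\int_0^{h/2}s^2/(8h^2)\,ds=h/192$. The loss near $s=1$ is at most $h/200$. Hence (12) holds. ∎
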